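# Identifying Latent Causal Hierarchies without Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) recovers $d$ linearly mixed causal factors up to a triangular transformation, given $d$ domains with independent non-Gaussian sources. We show that independence is unnecessary. It is enough that each factor has a linear regression on its predecessors, or even that its residual is uncorrelated with their polynomials of degree at most two. In this model we give a necessary and sufficient condition for identifiability, valid for all weights, all source laws and any number of domains. For generic weights and light tails, two domains suffice unless a consecutive pair of sources is rotation invariant. With more domains than the largest in-degree, an arbitrary causal graph is identified, together with the factors up to surrounding-node ambiguity. Since independent component analysis (ICA) may have no solution here, we also give a polynomial-time algorithm, working from exact moments, that does not use it.

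## 1 Introduction

Benchmark scores of language models are often well described by a few latent capabilities. Jin et al. (2025) arrange these capabilities in a linear structural causal model (SCM) whose weights depend on the base-model family. Their Theorem 1 treats a complete causal graph with independent non-Gaussian sources. It shows that $K\ge d$ non-degenerate families, or *domains*, determine each factor up to a mixture with earlier ones. For an arbitrary graph, Jin & Syrgkanis (2024) and Chen et al. (2026) recover the graph as well and reduce the ambiguity to surrounding nodes.

All three guarantees rest on ICA, which is restrictive for two reasons:

- (i) Independence constrains the whole conditional law of a factor, although transfer coefficients describe only its conditional mean. It fails if, for example, mathematical ability is more variable among models that follow instructions well.
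- (ii) The inexact SCMs of Jin et al. (2025) do not remove this restriction, because their sources are still linear mixtures of independent variables. One shared random scale can make every pair of linear statistics dependent (Remark 1).

In this paper, we drop independence and propose **Hierarchical Regression Analysis (HRA)**, which looks for nested sets of statistics on which the data have a linear regression in every domain. We address two questions:

- (i) exactly when does this requirement determine the hierarchy, and
- (ii) can the hierarchy, the graph and the factors be computed efficiently without ICA?

Theorems 1 and 2 answer the first question, and Theorem 3 answers the second. The main idea is that any two hierarchies fitting the data are connected through fitting hierarchies by changes of one level at a time. Global identifiability therefore reduces to questions about consecutive pairs of factors.

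### 1.1 Notation

The nodes $[d]$ of a directed acyclic graph (DAG) $\mathcal G$ are numbered in a topological order. We write $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ for parents and children, and a bar adds $i$ itself. The surrounding set is $\overline{\mathrm{sur}}(i)=\{j:\overline{\mathrm{ch}}(i)\subseteq\overline{\mathrm{ch}}(j)\}$. A set is *ancestral* if it contains the parents of its members.

A row vector $t$ represents the statistic $tx$. Domain $k$ has expectation $\mathbb E_k$, covariance $\Sigma_k$ and inner product $\langle t,u\rangle_k=t\Sigma_ku^\top$. A *flag* is a chain of subspaces $0=F_0\subset F_1\subset\dots\subset F_d=\mathbb R^d$ with $\dim F_j=j$.

## 2 From independent sources to linear regressions

In domain $k\in[K]$, the centered observations satisfy
$$z=A_kz+\mathrm{diag}(\sigma_{k,1},\dots,\sigma_{k,d})\,\epsilon,\qquad x=Gz.\tag{1}$$
Here $(A_k)_{ij}=0$ unless $j\in\mathrm{pa}(i)$, all $\sigma_{k,i}$ are positive, and $G$ has full column rank. The data determine the column space of $G$, so we restrict to it and take $G$ square.

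Put $H=G^{-1}$ and $B_k=\mathrm{diag}(\sigma_k)^{-1}(I-A_k)$, so that $\epsilon=B_kHx$. Let $h_i$ be the rows of $H$ and $E_S=\mathrm{span}\{h_i:i\in S\}$. The *true hierarchy* is the flag $F^*_j=E_{[j]}$. Knowing it is the same as knowing $H$ up to left multiplication by an invertible lower-triangular matrix.

**Definition 1.** Fix an order $r\in\{3,4,\dots,\infty\}$. A *test function* is a polynomial of degree at most $r-1$ if $r<\infty$, and a bounded measurable function if $r=\infty$. Model (1) is an *order-$r$ model* if, in each domain, $\epsilon$ has mean zero, identity covariance, finite $r$-th moments when $r<\infty$, and
$$\mathbb E_k[\epsilon_i\,f(\epsilon_1,\dots,\epsilon_{i-1})]=0\quad\text{for all $i$ and all test functions $f$.}\tag{2}$$

For $r=\infty$, this says only that $\mathbb E_k[z_i\mid z_1,\dots,z_{i-1}]=(A_kz)_i$, with residuals of finite positive variance. For $r=3$, it constrains only moments up to order three. The law of $\epsilon$ may differ between domains.

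The *weights* are the free entries of the $A_k$ and the $\sigma_k$. "Almost all weights" refers to Lebesgue measure, with the source laws held fixed.

**Remark 1.** Let $\epsilon=v\eta$, where the $\eta_i$ are independent unit-variance Laplace variables. Let $v>0$ be bounded, non-constant and independent of $\eta$, with $\mathbb Ev^2=1$. Then (2) holds for every $r$ by sign symmetry. For orthonormal $a,b$,
$$\mathbb E[(a\epsilon)^2(b\epsilon)^2]=\mathbb Ev^4\Big(1+3\sum_ia_i^2b_i^2\Big)>1.$$
Hence no two nonzero linear statistics are independent. ICA has no solution, and the data follow no $\alpha$-inexact SCM for any $\alpha$.

**Definition 2.** A subspace $V$ is *balanced* in domain $k$ if $\mathbb E_k[(ux)f]=0$ for every $u\perp_kV$ and every test function $f$ of the statistics in $V$. Let $\mathcal B$ be the family of subspaces balanced in all domains. A flag *fits* if all its members lie in $\mathcal B$.

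The fitting flags are exactly the hierarchies of the order-$r$ models that generate the observed distributions (Lemma 1).

## 3 Hierarchical Regression Analysis

### 3.1 Algorithm description

For finite $r$, define the polynomial vector fields
$$X_k(t)=\sum_{p=3}^r p\,\mathbb E_k\big[(tx)^{p-1}x^\top\big]\Sigma_k^{-1},$$
and let $J_k(t)$ be the derivative of $X_k$ at $t$. A subspace is balanced in domain $k$ exactly when $X_k$ maps it into itself (Lemma 5). Let $\mathcal K(t)$ be the smallest subspace that contains $t,X_1(t),\dots,X_K(t)$ and is invariant under all the linear maps $J_k(t)$.

HRA starts from $V=\mathbb R^d$ and has three steps.

1. **Build a determinant that vanishes on the next level.** Let $m=\dim V$, and draw independent standard Gaussian vectors $a,b\in V$. Build a basis $Y_1(a),\dots,Y_m(a)$ of $\mathcal K(a)=V$ greedily. Here $Y_1(t)=t$, and each later $Y_q(t)$ is some $X_k(t)$, or some $J_k(t)$ applied to an earlier $Y_{q'}(t)$. In a basis of $V$, form $D(s)=\det[Y_q(a+sb)]_{q\le m}$.

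2. **Descend one level.** For each real root $s$ of $D$, compute $W=\mathcal K(a+sb)$. Choose one such $W$ that has dimension $m-1$ and lies in $\mathcal B$. Set $F_{m-1}=W$, replace $V$ by $W$, and repeat until $\dim V=1$.

3. **Read off the sources, graph and factors.** Orthonormalize the flag in each $\langle\cdot,\cdot\rangle_k$, obtaining rows $m_{k,1},\dots,m_{k,d}$. Let $U_i=\mathrm{span}_k\,m_{k,i}$. Declare $j\in\overline{\mathrm{pa}}(i)$ if $U_i$ meets $F_j\setminus F_{j-1}$. Take $\hat h_j\in\bigcap_{i\in\overline{\mathrm{ch}}(j)}U_i$ outside $F_{j-1}$.

The use of row spans and their intersections in Step 3 is due to Jin & Syrgkanis (2024). Steps 1 and 2 replace both ICA and HCA's search over $(d!)^K$ permutations.

### 3.2 Theoretical foundation

The following objects describe how one level of a hierarchy can be changed.

**Definition 3.** An *exchange triple* $(S,i,j)$ consists of a set $S$ and distinct nodes $i,j\notin S$ such that $S$, $S\cup\{i\}$ and $S\cup\{i,j\}$ are ancestral. Define
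$$\Theta_k(S,i,j)=\big\{\theta\in\mathbb R:\ \mathbb E_k[(\epsilon_i-\theta\epsilon_j)\,f(\epsilon_S,\epsilon_j+\theta\epsilon_i)]=0\text{ for all test functions }f\big\},$$
$$C_k(S,i,j)=(A_k)_{ji}-\frac{\sigma_{k,j}}{\sigma_{k,i}}\,\Theta_k(S,i,j).$$
For the triple $([i-1],i,i+1)$ we write $\Theta_{k,i}$ and $C_{k,i}$.

The set $\Theta_k$ depends only on the source law, and it is finite under weak conditions.

**Proposition 1.** *Fix a domain and an exchange triple, and let rotations act on the pair $(\epsilon_i,\epsilon_j)$.*

*(a) Let $r<\infty$. If all moments of $(\epsilon_S,\epsilon_i,\epsilon_j)$ up to order $r$ are rotation invariant, then $\Theta=\mathbb R$. Otherwise $|\Theta|\le r$.*

*(b) Let $r=\infty$, and suppose the sources are light-tailed, meaning $\mathbb Ee^{c\|\epsilon\|}<\infty$ for some $c>0$. If the law of $(\epsilon_S,\epsilon_i,\epsilon_j)$ is rotation invariant, then $\Theta=\mathbb R$. Otherwise $\Theta$ is finite.*

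*(c) Let $r=\infty$. If the sources are independent and $\epsilon_i,\epsilon_j$ are not both Gaussian, then $|\Theta|\le3$, with no tail condition.*

In Remark 1, $\mathbb E(\tau\epsilon)^4=3\,\mathbb Ev^4(\|\tau\|^4+\sum_i\tau_i^4)$. So every $\Theta$ in that example is finite for $4\le r\le\infty$.

| Result | Sources | Domains | Conclusion |
|---|---|---|---|
| Jin et al. (2025) | independent, non-Gaussian, distinct laws | $d$ | hierarchy of a complete DAG |
| Jin & Syrgkanis (2024) | independent, at most one Gaussian, distinct laws shared by all domains | $d$ | graph, factors up to $\overline{\mathrm{sur}}$ |
| Chen et al. (2026) | independent, at most one Gaussian | $d$ | graph, factors up to $\overline{\mathrm{sur}}$ |
| Theorem 2(a, b) | may be dependent: (2) and finite $\Theta$ | $2$ | sources, ancestor relation, hierarchy of a complete DAG |
| Theorem 2(c) | same | $\max\{2,\max_i\lvert\overline{\mathrm{pa}}(i)\rvert\}$ | graph, factors up to $\overline{\mathrm{sur}}$ |

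Table 1: Guarantees for linear causal representation learning from general domains. The first three rows assume node-level non-degeneracy, that is, $\dim\mathrm{span}_k(B_k)_i=|\overline{\mathrm{pa}}(i)|$ for all $i$. The last two hold for almost all weights.

## 4 Identifiability results

### 4.1 An exact criterion

**Theorem 1.** *Consider any order-$r$ model with $K\ge1$ domains. The true hierarchy is the only fitting flag if and only if*
$$\bigcap_{k=1}^K C_{k,i}=\varnothing\qquad\text{for every }i\in[d-1].$$

**Corollary 1.** *Let $\mathcal G$ be complete, and let $r$ be finite or the sources light-tailed. Suppose that for each $i<d$, either $\Theta_{k,i}\ne\mathbb R$ in two domains or $\Theta_{k,i}=\varnothing$ in one. Then the hierarchy is identified for almost all weights. If this condition fails, it is identified for no weights.*

> **FINDING 1: IDENTIFIABILITY IS LOCAL.** The hierarchy is unique exactly when no single consecutive pair of factors can be remixed in all domains at once.

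### 4.2 Arbitrary causal graphs

**Assumption 1.** For every exchange triple, $\Theta_k(S,i,j)$ is finite in at least two domains.

By Proposition 1(c), when $K\ge2$ and $r=\infty$ this is implied by the source assumptions of each earlier result in Table 1.

**Theorem 2.** *Fix any DAG $\mathcal G$ and source laws satisfying Definition 1 and Assumption 1. For almost all weights and every $G$, the following holds. Let $(\mathcal G',H',B'_k)$ be any order-$r$ model that generates the same distributions.*

*(a) Its flag is $(E_{\{\pi(1),\dots,\pi(j)\}})_j$ for a topological order $\pi$ of $\mathcal G$. In every domain, row $j$ of $B_k'H'$ equals row $\pi(j)$ of $B_kH$ up to sign. In particular, if $\mathcal G$ is complete, then $H'G$ is lower triangular.*

*(b) Up to relabeling, the distributions determine the ancestor relation of $\mathcal G$, and each factor up to scale and a mixture with its ancestors.*

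*(c) Suppose $K\ge\max_i|\overline{\mathrm{pa}}(i)|$, and relabel the second model by $\pi$. Then $\mathcal G\subseteq\mathcal G'$. If the second model is node-level non-degenerate, or has no more edges than $\mathcal G$, then $\mathcal G'=\mathcal G$ and $h_i'\in E_{\overline{\mathrm{sur}}(i)}$ for all $i$.*

The ambiguity in (c) is unavoidable even with independent sources (Jin & Syrgkanis, 2024).

> **FINDING 2: INDEPENDENCE IS NOT NEEDED.** For generic weights, linear regressions and the absence of rotational symmetry identify the same graph and factors as independent non-Gaussian sources do, provided $r$ is finite or the tails are light.

### 4.3 Computation and estimation

**Theorem 3.** *Let $r<\infty$ and $K\ge\max\{2,d-1\}$, and let every $\Theta_k(S,i,j)$ be finite. For almost all weights, HRA applied to the exact moments returns, with probability one, a fitting flag and the sources of all domains, up to signs and one common relabeling. If also $K\ge\max_i|\overline{\mathrm{pa}}(i)|$, it returns $\mathcal G$ and the factors up to surrounding nodes.*

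*It uses $(Kd^r)^{O(1)}$ real arithmetic operations, including square roots, and finds the real roots of $d-1$ univariate polynomials of degree at most $rd^2$.*

For sampled data, let $P_j$ be the Euclidean projector onto $F_j$. Let $\Psi(F)$ list the coefficients of the polynomial maps $t\mapsto X_k(tP_j)(I-P_j)$ for all $k$ and $j$. Let $\hat F$ minimize $\|\hat\Psi\|$, where $\hat\Psi$ uses the moments of $N$ independent samples per domain.

**Proposition 2.** *Let $r<\infty$ and suppose the criterion of Theorem 1 holds. Then $\hat F\to F^*$ almost surely as $N\to\infty$. Suppose also that moments of order $2r$ are finite, and that for each $i<d$ there are a domain $k$ and $3\le p\le r$ with*
$$\mathbb E_k\epsilon_i^p\ne(p-1)\,\mathbb E_k[\epsilon_i^{p-2}\epsilon_{i+1}^2].\tag{3}$$
*Then $\mathrm{dist}(\hat F,F^*)=O_P(N^{-1/2})$, where the distance is measured between projectors.*

### 4.4 Sharpness of the hypotheses

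**Order two is not enough.** If (2) is required only for affine $f$, every subspace is balanced and every flag fits.

**One domain is not enough in general.** Independent sources have $0\in\Theta_{1,i}$, so the criterion fails when $K=1$.

Dependence can, however, make one domain sufficient. Take $r=3$, $\mathbb E\epsilon_i^3=2^{-i}$, $\mathbb E\epsilon_i\epsilon_{i+1}^2=2^{-i-2}$, and all other third moments zero. Then (2) holds, and
$$\mathbb E[(\epsilon_i-\theta\epsilon_{i+1})(\epsilon_{i+1}+\theta\epsilon_i)^2]=2^{-i-2}(2\theta^2-2\theta+1)>0,$$
so every $\Theta_{1,i}$ is empty. To realize these moments, write the tensor as $\sum_qc_qu_q^{\otimes3}$. Sum independent centered variables along the $u_q$ with small variances and third moments $c_q$, and add an independent Gaussian vector to make the covariance $I$.

**Non-degeneracy cannot replace "almost all".** Let $d=K=2$, let $\epsilon_1$ be bounded and skewed, and let $\epsilon_2$ be an independent copy of $-\epsilon_1$. Exchangeability of $\epsilon_1$ and $-\epsilon_2$ gives $-1\in\Theta_{k,1}$. The weights $\sigma_{k,1}=1$, $\sigma_{k,2}=k$, $(A_k)_{21}=-k$ are node-level non-degenerate, yet $0\in C_{k,1}$ for both $k$. The second fit has dependent sources, so it does not contradict the earlier theorems.

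**Proposition 1(b) needs a tail condition.** Take a rotation-invariant bivariate Student density with identity covariance. Add a small multiple of a nonzero Schwartz function whose Fourier transform is real, even and compactly supported in $\{|\tau_1|<|\tau_2|\}$. The result is a density with the same first two moments, and it is not rotation invariant.

The angular derivative of its characteristic function vanishes on $\{|\tau_1|\ge|\tau_2|\}$. Hence $\mathbb E[\epsilon_2\mid\epsilon_1]=0$, and $\Theta$ contains every $\theta$ with $|\theta|\ge1$. With this law in each domain, the criterion fails for every finite $K$ and all weights.

## 5 Scope, limitations, and conclusion

A latent hierarchy can be identified from the linearity of its regressions, with no independent components in the data.

**For capability analysis.** Heteroscedastic residuals and shared volatility need not invalidate a fitted hierarchy. The diagnostic $\|\Psi\|$ vanishes at the true hierarchy of every order-$r$ model, including those in which ICA has no solution.

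**For study design.** For a complete graph, the only coefficients of $A_k$ that enter the criterion are those between consecutive factors.

**Limits.** The mixing is linear, noiseless and shared across domains. Confounding that violates (2) is not covered. Theorem 3 is an exact-arithmetic statement and uses $d-1$ domains; we do not know whether two domains suffice in polynomial time. Proposition 2 concerns a global minimizer, and its constant depends on the model. We report no experiments.

## A Related Work

**Causal representation learning.** The closest results are those in Table 1. Squires et al. (2023) and Lee et al. (2026) work with second moments, but their domains must arise from structured interventions. Ng et al. (2026) allow nonlinear mixing and a heteroscedastic noise model, under conditions on how derivatives of the latent density change across domains. Correlated disturbances are handled with instruments and sparse loadings in arXiv:2612.16087.

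**Relaxing independence.** Mesters & Zwiernik (2024) identify components from zero patterns in moment or cumulant tensors. Ribot et al. (2025) use pairwise mean independence, imposed in both directions. One-sided mean independence is used by Mesters et al. (2026) to order observed variables. Here the restriction is one-sided, the variables are hidden by an unknown mixing, and Theorem 1 covers every source law.

**Borrowed tools.** For $r=\infty$, balance is the linearity condition of Li (1991). Its link to spherical symmetry goes back to Eaton (1986), and Proposition 1(c) is an argument in the style of Kagan et al. (1973). Lemma 3 is a standard Jordan–Hölder argument for flags; see Abels (1991). Finding invariant hyperplanes as factors of a determinant is inspired by the extactic polynomials of Pereira (2001). We prove the versions we need.

## B Proofs of the Identifiability Guarantees

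We repeatedly use the following fact. If $S$ is ancestral, the rows of $B_kH$ indexed by $S$ are an orthonormal basis of $E_S$ in domain $k$, and the other rows span its orthogonal complement.

### B.1 The set of fitting flags

**Lemma 1.** *A flag fits if and only if it is the hierarchy of an order-$r$ model generating the observed distributions. The flag determines the sources of that model up to sign.*

*Proof.* Let the first $j$ rows of $H'$ span $F_j$ for every $j$. Gram–Schmidt in domain $k$ gives a unique lower-triangular $B'_k$ with positive diagonal such that $\epsilon'=B_k'H'x$ has identity covariance. Row $j$ of $B'_kH'$ is a unit vector in $F_j$ orthogonal to $F_{j-1}$, so the flag determines it up to sign.

The subspace $F_j$ is balanced in domain $k$ exactly when $\mathbb E_k[\epsilon'_if(\epsilon_1',\dots,\epsilon_j')]=0$ for all $i>j$ and all test functions $f$. Taken over all $j$, these conditions are (2). ∎

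**Lemma 2.** *The family $\mathcal B$ is closed under intersection.*

*Proof.* Let $V,W\in\mathcal B$ and fix a domain. A test function $f$ of $V\cap W$ is a test function of both $V$ and $W$. Hence $\mathbb E_k[(ux)f]=0$ for $u\in V^\perp$ and for $u\in W^\perp$. By linearity, it vanishes on $V^\perp+W^\perp=(V\cap W)^\perp$. ∎

**Lemma 3.** *Let $\mathcal L$ be a family of subspaces closed under intersection. Call two flags neighbors if they differ in exactly one member.*

*(a) Given a flag in $\mathcal L$ and a hyperplane $W\in\mathcal L$, a path of neighboring flags in $\mathcal L$ leads from that flag to one containing $W$.*

*(b) Any two flags in $\mathcal L$ are joined by such a path.*

*Proof.* (a) Assume $W\ne F_{d-1}$, and let $i\le d-1$ be the least index with $F_i\not\subseteq W$. Then $F_i\cap W=F_{i-1}$. For $m=i,\dots,d-1$ in turn, replace the $m$-th member by $F_{m+1}\cap W$. This subspace lies in $\mathcal L$ and has dimension $m$. It contains the current $(m-1)$-th member $F_m\cap W$, and it is contained in $F_{m+1}$. So each step gives a neighboring flag, and the last step inserts $W$.

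(b) Apply (a) with the hyperplane of the second flag, and continue inside that hyperplane by induction on the dimension. ∎

**Lemma 4.** *Let $(S,i,j)$ be an exchange triple with $E_{S\cup\{i,j\}}\in\mathcal B$. Apart from $E_{S\cup\{i\}}$, the subspaces strictly between $E_S$ and $E_{S\cup\{i,j\}}$ are*
$$W_c=E_S+\mathrm{span}(h_j-ch_i),\qquad c\in\mathbb R.$$
*Moreover, $W_c\in\mathcal B$ if and only if $c\in\bigcap_kC_k(S,i,j)$.*

*Proof.* The first claim lists the lines in a two-dimensional quotient. For the second, work in domain $k$ modulo the statistics in $E_S$. Then
$$\sigma_{k,j}(\epsilon_j+\theta\epsilon_i)\equiv z_j-cz_i,\qquad c=(A_k)_{ji}-\theta\sigma_{k,j}/\sigma_{k,i}.$$
So $W_c$ is spanned by $\epsilon_S$ and $\epsilon_j+\theta\epsilon_i$. Its complement is spanned by $\epsilon_i-\theta\epsilon_j$ and $E_{S\cup\{i,j\}}^\perp$. The latter is already orthogonal to all test functions of $W_c$, because $E_{S\cup\{i,j\}}$ is balanced. The remaining condition is $\theta\in\Theta_k(S,i,j)$. ∎

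### B.2 Proof of Proposition 1

(a) For $\tau$ supported on $S\cup\{i,j\}$, put
$$g(\tau)=\sum_{p=3}^r\mathbb E(\tau\epsilon)^p,\qquad R_{ij}g=\tau_j\partial_ig-\tau_i\partial_jg.\tag{4}$$
The operator $R_{ij}$ generates the rotations, and the moments of order at most two are already invariant. So the moments up to order $r$ are invariant exactly when $R_{ij}g\equiv0$.

At $\tau_i=\theta u$, $\tau_j=u$, we have
$$R_{ij}g=u\sum_{p=3}^rp\,\mathbb E\big[(\epsilon_i-\theta\epsilon_j)\,(\tau_S\epsilon_S+u(\epsilon_j+\theta\epsilon_i))^{p-1}\big].$$
The summands have distinct degrees. Powers of linear forms span the homogeneous polynomials, and affine test functions impose no condition. Therefore $\theta\in\Theta$ exactly when $R_{ij}g$ vanishes on the hyperplane $\tau_i=\theta\tau_j$. A nonzero polynomial of degree at most $r$ vanishes on at most $r$ hyperplanes.

(b) Now $\theta\in\Theta$ means $\mathbb E[\epsilon_i-\theta\epsilon_j\mid\epsilon_S,\epsilon_j+\theta\epsilon_i]=0$, which implies the corresponding condition at every finite order. If $\Theta$ is infinite, the calculation in (a) shows that all moments are rotation invariant. A light-tailed law is determined by its moments, so the law is invariant.

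Conversely, the characteristic function of an invariant law depends only on $\tau_S$ and $\tau_i^2+\tau_j^2$. The law is then also invariant under the reflection that fixes $\epsilon_j+\theta\epsilon_i$ and negates $\epsilon_i-\theta\epsilon_j$. Hence every $\theta$ lies in $\Theta$.

(c) Near zero, let $\psi_i$ be the logarithm of the characteristic function of $\epsilon_i$, and put $q_i(u)=\psi_i'(u)/u$. Since $\epsilon_i$ is standardized, $q_i(u)\to-1$ as $u\to0$. Define $q_j$ in the same way.

Let $\theta\in\Theta\setminus\{0\}$. Testing against complex exponentials of $\epsilon_j+\theta\epsilon_i$ gives $\psi_i'(\theta u)=\theta\psi_j'(u)$, that is, $q_i(\theta u)=q_j(u)$ for small $u$.

Suppose also $\theta'\in\Theta$ with $0<|\theta'|<|\theta|$. Then $q_i(u)=q_i(u\theta'/\theta)$ near zero. Iterating gives $q_i\equiv-1$ near zero, and hence $q_j\equiv-1$ near zero. A characteristic function that agrees with a Gaussian one near zero has Gaussian moments, so both variables are Gaussian, a contradiction. Thus all nonzero elements of $\Theta$ have the same absolute value. ∎

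### B.3 Proof of Theorem 1 and Corollary 1

The flag $F^*$ fits. By Lemmas 2 and 3(b), another flag fits if and only if some neighbor of $F^*$ fits. By Lemma 4, a fitting neighbor that differs at level $i$ exists if and only if $\bigcap_kC_{k,i}\neq\varnothing$. This proves the theorem.

In the corollary, each $\Theta_{k,i}$ is finite or equal to $\mathbb R$. If one is empty, so is the intersection. If two are finite, say in domains $k$ and $l$, then $C_{k,i}\cap C_{l,i}=\varnothing$ for all but finitely many values of $(A_k)_{i+1,i}$, whatever the other weights are. In the remaining case, all the $C_{k,i}$ are nonempty and at most one differs from $\mathbb R$, so they intersect for all weights. ∎

**Remark 2.** The same argument recovers Theorem 1 of Jin et al. (2025) for every choice of weights that it covers. Suppose both the true and the competing sources are independent and non-Gaussian. They then agree up to sign and permutation in each domain (Comon, 1994). So both flags consist of subspaces that are spanned by rows of $B_kH$ for every $k$.

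This family is closed under intersection, and within it only $\theta=0$ can occur in Lemma 4. The hierarchy is therefore unique as soon as no $(A_k)_{i+1,i}$ is constant in $k$. For a complete graph, node-level non-degeneracy guarantees this.

### B.4 Proof of Theorem 2

For each exchange triple, choose two domains $k\ne l$ in which $\Theta$ is finite. An element of $C_k\cap C_l$ requires
$$(A_k)_{ji}-\theta\,\frac{\sigma_{k,j}}{\sigma_{k,i}}=(A_l)_{ji}-\theta'\,\frac{\sigma_{l,j}}{\sigma_{l,i}}$$
for one of finitely many pairs $(\theta,\theta')$. This equation defines a null set of weights unless $i\notin\mathrm{pa}(j)$ and $\theta=\theta'=0$. Discard these finitely many null sets.

(a) Consider a fitting flag that comes from a topological order of $\mathcal G$. A neighbor replaces some member $E_{S\cup\{i\}}$ by $W_c$, where $j$ follows $i$ in that order. If the neighbor fits, Lemma 4 and the preceding paragraph give $c=0$ and $i\notin\mathrm{pa}(j)$. So the neighbor comes from the order with $i$ and $j$ swapped, which is again topological.

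Starting from $F^*$ and using Lemmas 2 and 3(b), we conclude that every fitting flag comes from a topological order $\pi$. The rows of $B_kH$, taken in the order $\pi$, orthonormalize that flag. Lemma 1 now gives (a).

(b) By (a), the matrices $B_kH$ are determined up to row signs and one common permutation. Up to that relabeling, so is the support of
$$(B_2H)(B_1H)^{-1}=B_2B_1^{-1}.$$
Its $(i,j)$ entry vanishes unless $j=i$ or $j$ is an ancestor of $i$. In those cases the entry is a nonzero rational function of the weights: at $B_2=I$ it is a sum of distinct monomials indexed by the paths from $j$ to $i$. So for almost all weights, the off-diagonal support is the ancestor relation. Finally, row $i$ of $B_1H$ is a nonzero multiple of $h_i$ plus a combination of ancestor rows.

(c) For almost all weights, the $i$-th rows of the $B_kH$ span $U_i=E_{\overline{\mathrm{pa}}(i)}$. Number the nodes of both models along $\pi$, so that they share a flag $F$. By (a),
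$$U_i\subseteq U_i':=\mathrm{span}\{h_j':j\in\overline{\mathrm{pa}}_{\mathcal G'}(i)\}.$$
The subspace $U_i$ meets $F_j\setminus F_{j-1}$ exactly for $j\in\overline{\mathrm{pa}}(i)$. Likewise, $U_i'$ does so exactly for $j\in\overline{\mathrm{pa}}_{\mathcal G'}(i)$. Hence $\mathcal G\subseteq\mathcal G'$.

If the second model is non-degenerate, then $U_i=U'_i$ for all $i$, so the graphs agree. If it has no more edges, the graphs agree and $U_i=U_i'$ by dimension. In both cases,
$$h_j'\in\bigcap_{i\in\overline{\mathrm{ch}}(j)}E_{\overline{\mathrm{pa}}(i)}=E_{\overline{\mathrm{sur}}(j)}.\qquad∎$$

## C Details of HRA and Its Theoretical Guarantee

Throughout this appendix $r<\infty$, and $g_k(\tau)=\sum_{p=3}^r\mathbb E_k(\tau\epsilon)^p$.

### C.1 The subspace generated by one statistic

**Lemma 5.** *A subspace $V$ is balanced in domain $k$ if and only if $X_k(V)\subseteq V$. In that case $J_k(t)$ preserves $V$ for every $t\in V$. Moreover,*
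$$X_k(\tau B_kH)=\nabla g_k(\tau)\,B_kH.\tag{5}$$

*Proof.* We have $\langle X_k(t),u\rangle_k=\sum_{p=3}^rp\,\mathbb E_k[(ux)(tx)^{p-1}]$. As in Appendix B.2, this vanishes for all $t\in V$ and $u\perp_kV$ exactly when $V$ is balanced. Differentiating along $V$ gives the claim about $J_k$. Writing the same identity in the orthonormal basis formed by the rows of $B_kH$ gives (5). ∎

Thus $\mathcal K(t)\subseteq V$ whenever $t\in V\in\mathcal B$. The next lemma gives equality for generic $t$.

**Lemma 6.** *Under the hypotheses of Theorem 3, for almost all weights, the following holds. For every ancestral $T$ with $E_T\in\mathcal B$, we have $\mathcal K(t)=E_T$ for almost every $t\in E_T$.*

*Proof.* Whether $E_T\in\mathcal B$ depends only on the source laws, so we may fix one such $T$. Restrict to $E_T$ and use the coordinates $(h_i)_{i\in T}$. It suffices to prove equality at $t=(1,\dots,1)$. Indeed, a basis built as in Step 1 then has a determinant that is a nonzero polynomial in $t$.

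*Claim.* Fix a domain $k$ and a proper subspace $L\subset\mathbb R^T$ containing $t$. For almost every $B=B_k$, either $X_k(t)\notin L$ or $J_k(t)$ does not preserve $L$.

To see that the claim suffices, put $L_0=\mathrm{span}(t)$ and
$$L_k=L_{k-1}+\mathrm{span}\,X_k(t)+J_k(t)L_{k-1}.$$
The subspace $L_{k-1}$ depends only on $B_1,\dots,B_{k-1}$. By the claim and Fubini's theorem, for almost all weights the dimension grows at each step until it equals $|T|$. Since $K\ge|T|-1$ and $L_K\subseteq\mathcal K(t)$, the lemma follows.

Now suppose the claim fails, and write $g$ for the restriction of $g_k$ to $\mathbb R^T$. By (5), the conditions
$$\nabla g(tB^{-1})\,B\in L,\qquad L\,B^{-1}\nabla^2g(tB^{-1})\,B\subseteq L\tag{6}$$
hold on a set of $B$ of positive measure. They are rational equations in the free entries of $B$. So they hold for every invertible $B$ supported on the diagonal and the edges.

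By Appendix B.2, $R_{ij}g\not\equiv0$ whenever $i,j$ are the two nodes of an exchange triple inside $T$. For $\tau$ with no zero entry, put $B_0=\mathrm{diag}(1/\tau_j)$, so that $\tau B_0=t$.

*Nodes with a child.* Let $j$ have a child in $T$, and let $i$ be its smallest such child. No proper ancestor of $i$ is then a proper descendant of $j$. So, with $S$ the set of proper ancestors of $i$ other than $j$, the triple $(S,j,i)$ is an exchange triple. Choose $\tau$ with no zero entry and $R_{ij}g(\tau)\ne0$.

Let $\Delta$ have entries $\Delta_{jj}=\tau_i$ and $\Delta_{ij}=-\tau_j$, and zeros elsewhere. Then $\tau\Delta=0$. Apply the first condition in (6) to $B_0$ and to $B_0+s\Delta$ for small $s\neq0$, and subtract. This gives
$$\nabla g(\tau)\Delta=-R_{ij}g(\tau)\,e_j\in L.$$
Hence $e_j\in L$.

*Sinks.* Let $L^\perp\neq0$ be the Euclidean complement of $L$, viewed as column vectors. By the previous step, its elements are supported on the sinks of the graph induced on $T$. Each $c\in L^\perp$ satisfies $\sum_jc_j=0$, because $t\in L$.

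The first condition in (6) at $B_0$ gives $\sum_jc_j\,\partial_jg(\tau)/\tau_j=0$ for all $\tau$ with no zero entry. Differentiate in $\tau_i$ and multiply by $\tau_i$:
$$\big(B_0^{-1}\nabla^2g(\tau)B_0\,c\big)_i=\tau_i\sum_j\frac{c_j\,\partial_{ij}g(\tau)}{\tau_j}=\frac{\partial_ig(\tau)}{\tau_i}\,c_i.$$
By the second condition in (6), $L^\perp$ is therefore invariant under $\mathrm{diag}(\partial_ig(\tau)/\tau_i)$.

Any two sinks $i,j$ form an exchange triple $(T\setminus\{i,j\},i,j)$. So we can choose $\tau$ with $R_{ij}g(\tau)\ne0$ for all pairs of sinks. The diagonal entries at the sinks are then distinct, which forces $L^\perp$ to contain a coordinate vector. This contradicts $\sum_jc_j=0$. ∎

### C.2 Proof of Theorem 3

Take weights for which Theorem 2 and Lemma 6 hold. We show by induction that the subspaces chosen so far are the top members of a fitting flag. This holds at the start because $F^*$ fits.

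Let $V$ be the current subspace, and let $W=\ker\lambda\subset V$ be the next member of such a flag. By Theorem 2(a), both have the form $E_T$ with $T$ ancestral. By Lemma 6, $\mathcal K(a)=V$ almost surely. So Step 1 succeeds, and $D(0)\neq0$.

Almost surely $\lambda(b)\ne0$. Put $s_0=-\lambda(a)/\lambda(b)$ and $t_0=a+s_0b\in W$. By Lemma 5, all $m$ vectors $Y_q(t_0)$ lie in $W$, so $D(s_0)=0$. Given $b$, the point $t_0$ is the projection of $a$ onto $W$ along $b$, and it therefore has a density on $W$. By Lemma 6, $\mathcal K(t_0)=W$ almost surely. Thus Step 2 has at least one acceptable candidate.

Whichever candidate is accepted is a hyperplane of $V$ that lies in $\mathcal B$. Lemma 3(a), applied inside $V$, extends it to a fitting flag. This completes the induction. Step 3 is correct by Theorem 2(a) and the description of $U_i$ in the proof of Theorem 2(c).

For the cost, each $X_k$ has $O(d^r)$ coefficients. Computing $\mathcal K(t)$ requires $O(Kd)$ rank tests. Since $\deg Y_q\le(r-1)q$, we have $\deg D\le rd^2$, and $D$ can be found by interpolation. Testing $W\in\mathcal B$ amounts to comparing coefficients in $X_k(W)\subseteq W$. There are $d-1$ rounds. ∎

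### C.3 Proof of Proposition 2

By Lemma 5 and Theorem 1, $F^*$ is the only zero of $\Psi$ on the compact manifold of flags. The map $\Psi$ is smooth jointly in the flag and the moments. Hence $\delta_N=\sup_F\|\hat\Psi(F)-\Psi(F)\|$ tends to zero almost surely, and it is $O_P(N^{-1/2})$ when moments of order $2r$ exist. Since $\|\Psi(\hat F)\|\le2\delta_N$, consistency follows.

For the rate, it suffices to show that the derivative of $\Psi$ at $F^*$ is injective. This gives $\|\Psi(F)\|\ge c\,\mathrm{dist}(F,F^*)$ near $F^*$, for some $c>0$.

Use the coordinates $(h_i)$. Every tangent vector at $F^*$ is represented by a curve $F^*(I+sZ)$ with $Z$ strictly upper triangular. Suppose $Z\ne0$ lies in the kernel. Then for $t\in F_j^*$, the vector $X_k(t(I+sZ))(I+sZ)^{-1}$ lies within $O(s^2)$ of $F_j^*$. Its first-order term gives
$$J_k(t)[tZ]-X_k(t)Z\in F_j^*.$$

Let $m$ be the index of the last nonzero column of $Z$, and put $\lambda(t)=(tZ)_m$. This is a nonzero linear form on $F^*_{m-1}$. For $t\in F^*_{m-1}$, the map $J_k(t)$ preserves both $F^*_{m-1}$ and $F^*_m$, so it acts on their quotient by a scalar $\mu_k(t)$. Taking $j=m-1$ and reading the $m$-th coordinate, we obtain
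$$\lambda(X_k(t))=\mu_k(t)\,\lambda(t)\qquad\text{for all }t\in F^*_{m-1}\text{ and all }k.\tag{7}$$

So $\ker\lambda\cap F^*_{m-1}$ lies in $\mathcal B$. By Lemma 3(a) it belongs to a fitting flag, and by uniqueness it equals $F^*_{m-2}$. In the source coordinates of (5), $\lambda$ is therefore a nonzero multiple of $\tau_{m-1}$, and $\mu_k=\partial_m^2g_k$. Equation (7) becomes
$$\partial_{m-1}g_k=\tau_{m-1}\,\partial_m^2g_k\quad\text{on }F^*_{m-1}.$$
Set $\tau=ue_{m-1}$ and compare powers of $u$. This gives $\mathbb E_k\epsilon_{m-1}^p=(p-1)\mathbb E_k[\epsilon_{m-1}^{p-2}\epsilon_m^2]$ for all $k$ and all $3\le p\le r$, which contradicts (3). ∎
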